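# How Much Typical Meta-Learners Lose to In-Context Learning: An Exact Risk Law on Gaussian-Process Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can express gradient-based, metric-based and amortization-based meta-learners. We determine how much these typical meta-learners lose to transformers on noisy Gaussian-process regression over the Boolean cube $\{\pm1\}^d$. We restrict only the number $B$ of bits through which a learner's examples communicate. Its networks are arbitrary and may depend on the query.

Consider random degree-$k$ polynomials with $D=\binom dk$ coefficients, $n=\alpha D$ examples and noise variance $\sigma^2>0$. For fixed $k,\alpha,\sigma$ and $d\to\infty$, every learner with $B=o(D)$ has mean squared error at least $(1+\sigma^2)/(1+\sigma^2+\alpha)-o(1)$. One similarity-weighted vote attains this value, and every such learner that attains it is asymptotically that vote. The Bayes risk is strictly smaller. We construct a softmax transformer that attains the Bayes risk, with size polynomial in $d$ and an exponent independent of $k$. When $k$ is a small constant fraction of $d$, the separation in size is exponential. We also obtain the exact risk law for the RBF kernel. The lower bounds are unconditional, hold on the meta-training distribution itself, and cover recurrent, state-space and linear-attention models.

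## 1 Introduction

An in-context learning (ICL) model reads labeled examples and predicts the label of a query without changing its weights. It is therefore a meta-learner, like MAML, MatchNet, ProtoNet and conditional neural processes (Finn et al., 2017; Vinyals et al., 2016; Snell et al., 2017; Garnelo et al., 2018).

Anonymous (n.d.) asks why ICL models outperform these typical meta-learners. That paper shows that transformers can express all three standard families. It conjectures that ICL wins because its hypothesis space contains the optimal algorithm for the training tasks. Inclusion alone cannot settle this. With unbounded size, typical meta-learners are universal too (Finn & Levine, 2017; Zaheer et al., 2017), and a better architecture or more adaptation steps might close any observed gap. This leaves a quantitative question:

*On a natural task distribution, what is the best risk that any typical meta-learner of a given size can reach, and can a smaller transformer beat it?*

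We answer it for high-dimensional Gaussian-process regression. A single example mixes information about the query with the rest of the unknown function. The Bayes rule removes that nuisance by comparing examples with each other. We prove that a learner with a small shared state cannot do so, however it uses the state. Everything it cannot store acts as additional label noise.

Our contributions are as follows.

- We prove a non-asymptotic lower bound for all learners whose examples communicate through $B$ bits. It applies to finite-dimensional Gaussian priors of constant variance, with Gaussian label noise (Theorem 3.1).
- For dot-product kernels on the cube, we show that the bound is asymptotically exact over explicit ranges of $B$. The optimal learner is one gradient step followed by one metric-based vote, and it is asymptotically unique (Theorem 4.1, Corollary 4.2).
- We construct small softmax transformers that beat this optimum on RBF tasks and reach the Bayes risk on polynomial tasks. In one regime, transformers of size $\mathrm{poly}(d)$ have risk $2^{-\Omega(d)}$, while all learners with $B\le 2^{d/1000}$ have risk $\Omega(1/d)$ (Section 5).

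Appendix A discusses related work. Appendices B–D contain the full proofs.

## 2 Preliminaries: Learning to Learn

A task is a function $f=\langle w,\phi(\cdot)\rangle$, where $\phi:\mathcal X\to\mathbb R^D$ is a known feature map and $w\sim N(0,I)$. The query $x_0$ and the inputs $x_1,\dots,x_n$ are i.i.d. and independent of $w$. The labels are
$$y_i=f(x_i)+\sigma\xi_i,\qquad \xi_i\sim N(0,1)\text{ independent},\qquad 0<\sigma\le1 .$$
The risk of a prediction $G$ is $\mathbb E(G-f(x_0))^2$. Its minimum over all predictions is the Bayes risk. Logarithms are natural unless marked otherwise.

### 2.1 In-Context Learning with Transformer

Each example and the query form one token, which is embedded by a token-wise ReLU network. A layer applies multi-head softmax self-attention and then a token-wise ReLU network, both with residual connections. There is no positional encoding. The prediction is read from the query token.

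For inputs in $\{\pm1\}^d$ and a target accuracy $\varepsilon$, we call an $L$-layer transformer **compact** if:

- its width is $O(d)$ and it has $d+1$ heads per layer;
- its weights and activations have $\mathrm{poly}(d,L,\log(n/(\sigma\varepsilon)))$ bits.

Such a transformer has $O(Ld^3)$ parameters.

### 2.2 Typical Meta-Learning

Typical meta-learners access the examples through sums:
$$s_t=U_t\Big(s_{t-1},\ \sum_{i=1}^n\psi_t(x_i,y_i,x_0,s_{t-1})\Big),\quad t=1,\dots,T,\qquad G=U(s_T,x_0).\tag{1}$$
The maps are arbitrary, except that $\psi_t$ outputs $m$ fixed-point numbers of $b$ bits each.

**Gradient-Based.** Here $s_t$ holds the adapted parameters, $\psi_t$ is a gradient, and $T$ is the number of inner steps.

**Metric-Based.** Here $\psi_1$ is a label weighted by similarity to the query, or a contribution to a class prototype. A softmax normalizer is one more sum.

**Amortization-Based.** Here $\psi_1$ is the set encoder and $U$ is the decoder.

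Our lower bounds hold for a larger class.

**Definition 2.1 ($B$-bit learner).** Nodes $0,1,\dots,n$ lie on a path. Node $i\ge1$ holds $(x_i,y_i)$, and every node knows $x_0$. Nodes have unlimited computation and memory, and may share randomness independent of the task and data. Neighbors exchange bits on a fixed schedule, with at most $B\ge1$ bits crossing each edge in total. Node $0$ outputs $G$.

Passing partial sums toward node $0$ and broadcasting the totals implements (1) with
$$B\le 2Tm(b+\lceil\log_2n\rceil).$$
The definition also covers multi-pass stochastic gradient descent, linear attention, and stacks of recurrent or state-space layers. For these, $B$ is essentially the size of the shared state in bits, summed over passes or layers.

## 3 Limits of Typical Meta-Learners as Learning Algorithms

The Bayesian Cramér–Rao bound credits each example with information proportional to $1/\sigma^2$. Our main theorem replaces $\sigma^2$ by the *entire* label variance.

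**Theorem 3.1.** Suppose that $\|\phi(x)\|^2=a$ for all $x$. Put $v=a+\sigma^2$ and $\lambda=\|\mathbb E\,\phi\phi^\top\|_{\rm op}$. Fix $x_0$ and $t\in\mathbb R^D$, and let $u=\langle t,\phi\rangle$ satisfy $0<\mathbb Eu^4\le\kappa(\mathbb Eu^2)^2$. Then, for every $n$, every $B$-bit learner satisfies
$$\mathbb E\big[(G-f(x_0))^2\mid x_0\big]\ \ge\ \frac1{(1+\delta)^2}\cdot\frac{u(x_0)^2}{\|t\|^2+n\,\mathbb Eu^2/v},\qquad \delta=\frac{6\sqrt v}{\sigma}\Big(\frac{\kappa^2B\lambda}{v}\Big)^{1/8}.$$

The error term $\delta$ does not depend on $n$. It is small when the variance of $f$ is spread over many more than $B$ directions and $u$ is not concentrated on a few inputs.

**Proof Sketch.** We bound the Fisher information that the messages carry about $w$ in direction $t$. The score splits into a part that each example can compute alone and a remainder that requires knowledge of $f$. The first part gives $n\,\mathbb Eu^2/v$. Two tools control the remainder.

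1. **Decoupling.** We cut the path into blocks, whose information adds. Within a block, we pair each example with an independent copy and publish the pairs. The block's only secret is then which member of each pair is real. Up to a small term, the remainder becomes a bilinear form in these secret signs and an independent Gaussian vector.
2. **A determinant inequality.** A conversation of $B$ bits explains only $O(B)$ of the variance of a bilinear form with unit operator norm, however many rounds it uses.

The full proof is in Appendix B.

## 4 Typical Meta-Learners Collapse to One Two-Step Rule

### 4.1 Generating Tasks with Dot-Product Kernels

From now on, inputs are uniform on $\{\pm1\}^d$. Write
$$\chi_S(x)=\prod_{i\in S}x_i,\qquad D_k=\binom dk,\qquad K_k(x,x')=\sum_{|S|=k}\chi_S(x)\chi_S(x').$$
Choose weights $a_0,\dots,a_d\ge0$ with sum $1$, and set
$$f=\sum_S\sqrt{\lambda_{|S|}}\,w_S\chi_S,\qquad \lambda_k=a_k/D_k .$$
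This is the Gaussian process with kernel $K=\sum_k\lambda_kK_k$. Every kernel on the cube that depends only on $\langle x,x'\rangle$ and has unit diagonal is of this form.

For $j\ge-1$, define
$$m_j=\sum_{k\le j}D_k,\qquad v_j=\sigma^2+\sum_{k>j}a_k,\qquad \lambda_{>j}=\max_{k>j}\lambda_k,$$
$$R_j(n)=\sum_{k>j}\frac{a_kv_j}{v_j+n\lambda_k}.\tag{2}$$

The **two-step rule** $G_j$ fits the degrees up to $j$ by one gradient step from zero, and then votes on the residuals:
$$\hat g(x)=\frac1n\sum_{l=1}^n\sum_{k\le j}K_k(x,x_l)\,y_l,\qquad G_j=\hat g(x_0)+\sum_{i=1}^n u(x_i)\big(y_i-\hat g(x_i)\big).\tag{3}$$
Here
$$u=\sum_{k>j}\mu_kK_k(x_0,\cdot),\qquad \mu_k=\frac{\lambda_k}{v_j+n\lambda_k}.$$
The rule uses $m_j+1$ sums. For $j=-1$ it is a pure metric-based vote.

### 4.2 The Two-Step Rule Is Optimal

**Theorem 4.1.** Let $-1\le j<k\le d$.

(a) Every $B$-bit learner has risk at least
$$\frac{R_j(n)-\sum_{i>k}a_i}{(1+\delta)^2},\qquad \delta=\frac{6\sqrt{v_j}}\sigma\Big(\frac{81^kB\lambda_{>j}}{v_j}\Big)^{1/8}.$$

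(b) If $m_j\le n$, then $\sqrt{\mathrm{risk}(G_j)}\le\sqrt{R_j(n)}+C_\sigma\sqrt{m_j/n}$, where $C_\sigma$ depends only on $\sigma$.

**Corollary 4.2 (exact risk law).** Fix $j$ and $\sigma$, and let $d\to\infty$. Assume that:

- $\sup_d\sum_{i>k}a_i\to0$ as $k\to\infty$;
- $n$ is polynomially bounded in $d$, and $m_j/n\to0$;
- $B\ge C(m_j+1)\log d$ for a large enough constant $C$, and $B\lambda_{>j}\to0$.

Then the least risk of a $B$-bit learner is $R_j(n)+o(1)$. Moreover, every $B$-bit learner $G$ with risk $R_j(n)+o(1)$ satisfies $\mathbb E(G-G_j)^2\to0$.

Thus the choice among gradient-based, metric-based and amortization-based designs cannot improve on (2). Any of them that reaches this optimum has learned the algorithm (3).

## 5 ICL Models Pass the Limit with Small Size

### 5.1 Two Layers Suffice on RBF Tasks

**Theorem 5.1.** For every dot-product kernel as above, every $j$ and $n$, and every $\varepsilon\in(0,1)$, some compact two-layer transformer $G$ satisfies $\mathbb E(G-G_j)^2\le\varepsilon$.

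The size of this transformer does not depend on $j$, because attention never stores the $m_j$ coefficients.

As an example, take the RBF kernel $K(x,x')=\exp(-\|x-x'\|^2/(2d))$. Its eigenvalues are
$$\lambda_k=e^{-1}\cosh(1/d)^{d-k}\sinh(1/d)^k .$$
They decrease in $k$, and $\lambda_k\sim e^{-1}d^{-k}$ for fixed $k$. The weights $(a_k)$ form a binomial distribution with mean at most $1$, and $a_k\to\bar a_k=e^{-1}/k!$.

Fix $\sigma$, $\alpha>0$ and an integer $\ell\ge2$, and let $n\sim\alpha d^\ell$. For $0\le j<\ell$ and $d^j\log d\ll B\ll d^{j+1}$, Corollary 4.2 shows that the optimal $B$-bit risk converges to
$$\sum_{k>\ell}\bar a_k+\bar a_\ell\,\frac{\bar v_j}{\bar v_j+\alpha/e},\qquad \bar v_j=\sigma^2+\sum_{k>j}\bar a_k .$$
This limit decreases strictly with $j$. A compact two-layer transformer attains its value at $j=\ell-1$. It therefore beats every learner with $B=o(d^{\ell-1})$ by a constant.

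### 5.2 Deeper Models Reach the Optimal Algorithm

Now let $a_k=1$ for a single degree $k$. Write $D=\binom dk$ and $\alpha=n/D$, and let $R^*$ be the Bayes risk.

**Theorem 5.2.** The following hold for all $d,k,n$ and $0<\sigma\le1$.

(a) Every $B$-bit learner has risk at least
$$\frac1{(1+\delta)^2}\cdot\frac{1+\sigma^2}{1+\sigma^2+\alpha},\qquad \delta=\frac9\sigma\Big(\frac{81^kB}D\Big)^{1/8}.$$
The vote $\sum_iK(x_0,x_i)y_i/(1+\sigma^2+\alpha)$ has risk at most $(1+\sigma^2)/(1+\sigma^2+\alpha)$.

(b) The Bayes risk satisfies $\log(1/R^*)+\sigma^2(1/R^*-1)\ge\alpha$.

(c) Let $\varepsilon\in(0,1)$ and $\tau=\log(2nD/\varepsilon)$. Some compact transformer with $L=O(\tau^2/\sigma^2)$ layers has risk at most $R^*+\varepsilon$. If $\alpha\ge C\tau$ for a suitable absolute constant $C$, then $L=O(\tau)$ suffices. The same risk is reached by $L$ gradient steps on $D$ parameters with $\mathrm{poly}(L,\tau)$-bit precision.

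For example, take $\alpha=5$, $\sigma^2=0.01$, fixed $k$ and large $d$. Learners with $B=o(D)$ have risk at least $0.168-o(1)$, whereas $R^*<0.014$.

**Corollary 5.3.**

(i) *Threshold.* Fix $k\ge1$, $\alpha>0$ and $\sigma$, and let $d\to\infty$. Learners with $B=o(D)$ stay a constant above the Bayes risk. Risk $R^*+o(1)$ is attained with $B=D\,\mathrm{polylog}(D)$, and also by a compact transformer with $O(\log^2d)$ layers.

(ii) *Exponential separation.* Let $d=1000k$, $\sigma=0.9^k$ and $n=C'dD$, where $C'$ is a large constant and $k\to\infty$. A transformer of size $\mathrm{poly}(d)$ has risk at most $2\sigma^2=2^{-\Omega(d)}$. Every learner with $B\le2^k$ has risk $\Omega(1/d)$. Such a learner needs at least $(1-o(1))D/(2\sigma^2)$ examples to reach risk $2\sigma^2$.

## 6 Conclusion, Limitations and Discussion

On these tasks, the inclusion of typical meta-learners in ICL is strict in terms of risk, and formula (2) gives the best that they can do. The cause is attention between examples, which cancels nuisance variation that a small shared state cannot hold. This establishes the expressiveness part of the conjecture of Anonymous (n.d.) for these task distributions. It also shows that recurrent and state-space models, which that paper proposes to study, obey the same lower bound as typical meta-learners.

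The results have several limitations.

- The transformers are constructed. We do not prove that training finds them.
- The separation concerns model size and shared state. It does not concern running time, which for attention is quadratic in $n$.
- Finite precision is essential, since one exact real sum can encode a whole data set.
- The lower bound needs Gaussian tasks and positive noise. It becomes weak when $\kappa$ is large, as for kernels under which a few neighbors of the query determine the answer.

The noiseless case and classification remain open.

## References

Anonymous. Advantages, risks and insights from comparing in-context learning models with typical meta-learners. Manuscript, n.d.

L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

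A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *STOC*, 2011.

X. Cheng, Y. Chen, S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*, 2024.

C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

C. Finn, S. Levine. Meta-learning and universality. arXiv:1710.11622, 2017.

M. Garnelo et al. Conditional neural processes. *ICML*, 2018.

B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

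G. Kang, C. J. Lee, X. Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.

A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. *ICLR*, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. Raj, G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.

C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

J. Snell, K. Swersky, R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

P. Sollich. Learning curves for Gaussian processes. *NeurIPS*, 1998.

T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

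J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

O. Vinyals et al. Matching networks for one shot learning. *NeurIPS*, 2016.

J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

M. Zaheer et al. Deep sets. *NeurIPS*, 2017.

## A Related Works

**Separations between architectures.** Young (2026) proves an expressiveness hierarchy among neural processes. Sanford et al. (2023; 2024) and Jelassi et al. (2024) use communication and memory arguments to separate transformers from recurrent and other models, on tasks such as sparse averaging, multi-hop retrieval and copying. Raj & Reddy (2026) study depth when tokens communicate through a shared channel. Mahankali et al. (2024) identify the optimal learner within one layer of linear attention. We instead determine the optimal statistical risk, including its constant, over all learners with a given communication budget. We know of no earlier result of this kind for Gaussian-process regression.

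**Estimation under communication constraints.** Braverman et al. (2016) and Barnes et al. (2020) prove lower bounds for distributed estimation by summing information over parties, an idea we use. Counting the bits needed to describe $f$ gives nothing in our setting, because the learner knows the query and outputs one number. The difficulty is to show that the rest of $f$ cannot be cancelled.

Lemma B.1 is an infinitesimal form of the correlation bound of Hadar et al. (2019), which is related to the Gap-Hamming problem (Chakrabarti & Regev, 2011). We give a direct proof. The paired sample is classical symmetrization, in the form used by Steinke & Zakynthinou (2020). Step 1 of our proof is the van Trees argument. The new part is the reduction of nuisance cancellation to a bilinear form, without loss in the leading constant.

**Upper bounds.** Implementing gradient descent by attention is due to von Oswald et al. (2023) and, for kernels, to Cheng et al. (2024). See also Kang et al. (2026). Our construction adapts this idea to all dot-product kernels on the cube. The regime $n\asymp d^\ell$ follows Ghorbani et al. (2021). The recursion behind Theorem 5.2(b) is in the style of Sollich (1998).

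## B Proof of Theorem 3.1

We use the rectangle property of deterministic protocols. The inputs that produce a given transcript form a product set across parties. Each party's factor depends only on the messages that it sends and receives.

### B.1 Short Conversations Cannot Predict a Bilinear Form

**Lemma B.1.** Alice holds a uniform $c\in\{\pm1\}^N$. Bob holds $Y\sim N(0,I_D)$ and a further variable $Z$, with $c,Y,Z$ independent. Let $\Pi$ be the transcript of a deterministic protocol that exchanges $b$ bits. For every $N\times D$ matrix $H$,
$$\mathbb E\big(\mathbb E[\langle c,HY\rangle\mid\Pi,Y]\big)^2\le(\pi\log2)\,b\,\|H\|_{\rm op}^2 .$$

*Proof.* First let Alice hold $X\sim N(0,I_m)$ instead of $c$, and let $Y$ have the same dimension $m$. Given $\Pi$, the vectors $X$ and $Y$ are independent. Let $C_X$ and $C_Y$ be their conditional covariance matrices, which are positive definite. Since $\mathbb E\langle X,Y\rangle^2=m$,
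$$\mathbb E\big(\mathbb E[\langle X,Y\rangle\mid\Pi,Y]\big)^2=m-\mathbb E\,Y^\top C_XY\le m-\mathbb E\,\mathrm{tr}(C_XC_Y).$$
Applying $z\ge1+\log z$ to the eigenvalues of $C_XC_Y$ gives
$$\mathrm{tr}(C_XC_Y)\ge m+\log\det C_X+\log\det C_Y .$$
Gaussians maximize entropy for a given covariance. Hence $\mathbb E\log\det C_X\ge-2I(X;\Pi)$, and likewise for $Y$. Because $X$ and $Y$ are independent,
$$I(X;\Pi)+I(Y;\Pi)\le I(X,Y;\Pi)\le b\log 2 .$$
Together these bounds give
$$\mathbb E\langle\mathbb E[X\mid\Pi],Y\rangle^2\le2b\log2 .$$

The same bound holds with $OY$ in place of $Y$, for any orthogonal matrix $O$. A square matrix of operator norm at most one is a convex combination of orthogonal matrices. The triangle inequality in $L^2$ therefore gives
$$\mathbb E\langle\mathbb E[X\mid\Pi],HY\rangle^2\le(2\log2)\,b\,\|H\|_{\rm op}^2 .$$
For rectangular $H$, pad with zeros and with unused Gaussian coordinates.

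Finally, realize $c$ as the sign vector of $X$. Then $\mathbb E[X\mid\Pi]=\sqrt{2/\pi}\,\mathbb E[c\mid\Pi]$, and the lemma follows. ∎

### B.2 The Main Argument

Fix $x_0$ and the shared randomness. We may assume that $G$ has finite risk. Put
$$s^2=\mathbb Eu^2,\qquad Q=\|t\|^2+\frac{ns^2}v,\qquad \beta=\frac{B\lambda}v .$$
Note that $s^2\le\lambda\|t\|^2$ and $\kappa\ge1$.

**Step 1: Reduction to a score.** Let $\omega_i=\xi_i/\sigma$ and
$$W=\langle t,w\rangle-\sum_iu(x_i)\,\omega_i .$$
Given the inputs, $W$ and the labels are jointly Gaussian and centered, and $\mathrm{Cov}(W,y_i)=u(x_i)-u(x_i)=0$. Hence $\mathbb E[WG]=0$. Also $\mathbb E[Wf(x_0)]=u(x_0)$.

Cut the examples into $\lceil n/N\rceil$ consecutive blocks of size at most $N$, where $N$ is chosen in Step 6. Let $\Pi$ consist of all messages on edges between blocks and on the edge at node $0$. Define the seminorm
$$\|V\|_*=\big\|\mathbb E[V\mid\Pi,w]\big\|_2\le\|V\|_2 .$$
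The error $f(x_0)-G$ is a function of $(\Pi,w)$. By Cauchy–Schwarz,
$$|u(x_0)|=\big|\mathbb E[W(f(x_0)-G)]\big|\le\|W\|_*\,\|f(x_0)-G\|_2 .$$
It therefore suffices to prove
$$\|W\|_*\le(1+\delta)\sqrt Q.\tag{4}$$
We always have $\|W\|_2^2=\|t\|^2+ns^2/\sigma^2\le Qv/\sigma^2$. This proves (4) when $\kappa^2\beta\ge1$. From now on assume $\kappa^2\beta<1$, so that $\beta<1$.

**Step 2: Splitting the score.** For a parameter $M>0$, put
$$u'=u\,\mathbf 1\{u^2\le Ms^2\},\qquad u''=u-u',\qquad r_i=\omega_i-y_i/v .$$
Since $\mathbb E[u'(x_i)\omega_i\mid w]=0$, we have $W=\langle t,w\rangle-A-E-V$, where
$$A=\frac1v\sum_i\big(u'(x_i)y_i-\mathbb E[u'(x_i)y_i\mid w]\big),\qquad E=\sum_iu''(x_i)\,\omega_i,$$
$$V=\sum_i\big(u'(x_i)r_i-\mathbb E[u'(x_i)r_i\mid w]\big).$$
Given $w$, the terms of $A$ are independent and centered. Also $\mathbb E[y_i^2\mid x_i]=v$. Therefore
$$\|\langle t,w\rangle-A\|_2^2=\|t\|^2+\mathbb EA^2\le Q.\tag{5}$$
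Since $\mathbb Eu''^2\le\mathbb Eu^4/(Ms^2)\le\kappa s^2/M$,
$$\|E\|_2^2\le\frac{n\kappa s^2}{M\sigma^2}\le\frac\kappa M\cdot\frac v{\sigma^2}\,Q.\tag{6}$$

**Step 3: Information adds over blocks.** Write $V=\sum_jV_j$ by blocks. Given $w$, the blocks are independent and each $V_j$ is centered. By the rectangle property, the blocks remain independent given $(\Pi,w)$. For $j\ne l$, this gives
$$\mathbb E\big[\mathbb E[V_j\mid\Pi,w]\,\mathbb E[V_l\mid\Pi,w]\big]=\mathbb E[V_jV_l]=0 .$$
Thus $\|V\|_*^2=\sum_j\|V_j\|_*^2$.

Let $\Pi_j$ consist of the at most $2B$ bits on the boundary edges of block $j$. The rectangle factor of this block depends only on $\Pi_j$. Hence
$$\mathbb E[V_j\mid\Pi,w]=\mathbb E[V_j\mid\Pi_j,w].$$

**Step 4: Decoupling one block.** Let block $j$ have size $N_j$. Generate it as follows. Given $w$, draw $2N_j$ independent examples, indexed by $(i,+)$ and $(i,-)$, and call this collection $\mathcal D$. Draw independent uniform signs $c_i$. The block receives the examples $(i,c_i)$.

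Given $w$, the unused examples are independent of $\Pi_j$ and have the same law as the used ones. They can therefore replace the centering in $V_j$:
$$\mathbb E[V_j\mid\Pi_j,w]=\mathbb E[\langle c,h\rangle\mid\Pi_j,w],\qquad h_i=u'(x_{i,+})\,r_{i,+}-u'(x_{i,-})\,r_{i,-}.$$

Condition on $\mathcal D$. The posterior of $w$ is a nondegenerate Gaussian, so $w=\bar w+\Sigma^{1/2}Y$ with $Y\sim N(0,I)$. Each $r=(y-f(x))/\sigma^2-y/v$ is affine in $w$. Consequently
$$h=\bar h+HY,$$
where $\bar h$ and $H$ depend only on $\mathcal D$.

Given the inputs, the noises and labels are jointly Gaussian, so $\mathrm{Cov}(\xi\mid\mathcal D)\preceq I$. It follows that $\mathrm{Cov}(r\mid\mathcal D)\preceq\sigma^{-2}I$. The linear map $r\mapsto h$ has squared operator norm at most $2Ms^2$. Hence
$$\|H\|_{\rm op}^2\le 2Ms^2/\sigma^2 .$$

With $\mathcal D$ fixed, Alice simulates block $j$ from $c$. Bob simulates all other nodes from $Y$ and $Z$, where $Z$ holds the other inputs and noises. The variables $c,Y,Z$ are independent, and the transcript is $\Pi_j$. Lemma B.1 with $b\le2B$, together with $4\pi\log2<9$, gives
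$$\mathbb E\big(\mathbb E[\langle c,HY\rangle\mid\Pi_j,w,\mathcal D]\big)^2\le\frac{9BMs^2}{\sigma^2}.\tag{7}$$

**Step 5: What the block can learn alone.** Let $\Gamma$ be the covariance matrix of the $2N_j$ labels in $\mathcal D$, given their inputs. Its diagonal entries equal $v$. Gaussian conditioning gives
$$\Delta:=\mathbb E[r\mid\mathcal D]=\Gamma^{-1}y-y/v .$$
Given the inputs, coordinate $i$ of $\Delta$ therefore has second moment
$$(\Gamma^{-1})_{ii}-\frac2v+\frac{\Gamma_{ii}}{v^2}=(\Gamma^{-1})_{ii}-\frac1v .$$

The number $1/(\Gamma^{-1})_{ii}$ is the variance of $y_i$ given the other labels. Let $P_i$ project onto the span of the other feature vectors, and put $p_i=\|P_i\phi(x_i)\|^2\le a$. The other labels depend on $w$ only through $P_iw$. So this variance is at least $v-p_i$, which is at least $\sigma^2$.

The projection $P_i$ is independent of $x_i$ and has rank at most $2N_j$. Hence $\mathbb Ep_i\le2N_j\lambda$, and
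$$\mathbb E\Delta_i^2\le\mathbb E\frac{p_i}{v(v-p_i)}\le\frac{2N_j\lambda}{v\sigma^2}.$$
Since $c$ is independent of $\mathcal D$,
$$\mathbb E\langle c,\bar h\rangle^2=\mathbb E\|\bar h\|^2\le2Ms^2\,\mathbb E\|\Delta\|^2\le\frac{8Ms^2N_j^2\lambda}{v\sigma^2}.\tag{8}$$

**Step 6: Choosing the parameters.** Adding $\mathcal D$ to the conditioning can only increase the $L^2$ norm of a conditional expectation. So (7) and (8) give
$$\|V_j\|_*^2\le\frac{2Ms^2}{\sigma^2}\Big(9B+\frac{8N_j^2\lambda}v\Big).$$
Take $N=\lceil B/\sqrt\beta\rceil\le2B/\sqrt\beta$. Then $B/N\le\sqrt\beta$ and $N\lambda/v\le2\sqrt\beta$. Sum over the at most $n/N+1$ blocks, using $\sum_jN_j^2\le nN$:
$$\|V\|_*^2\le\frac{2Ms^2}{\sigma^2}\big(25n\sqrt\beta+9B\big).$$
Since $Bs^2\le\beta v\|t\|^2\le\sqrt\beta\,v\|t\|^2$,
$$\|V\|_*^2\le50M\sqrt\beta\cdot\frac v{\sigma^2}\,Q.\tag{9}$$
Set $M=\sqrt\kappa\,\beta^{-1/4}/7$. By (5), (6) and (9),
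$$\|W\|_*\le\sqrt Q\,\Big(1+\big(\sqrt7+\sqrt{50/7}\big)\frac{\sqrt v}\sigma(\kappa^2\beta)^{1/8}\Big).$$
As $\sqrt7+\sqrt{50/7}<6$, this proves (4). ∎

## C Proofs for Section 4

Write $f=g+h$, where $g$ contains the degrees at most $j$. Abbreviate $v=v_j$ and $m=m_j$.

### C.1 Proof of Theorem 4.1(a)

A learner for $f$ yields a learner for $h$ with the same $B$ and the same risk. The nodes draw $g$ from shared randomness and add $g(x_i)$ to their labels. Node $0$ subtracts $g(x_0)$ from the output.

The features of $h$ have constant squared norm $v-\sigma^2$. Their second-moment matrix has operator norm $\lambda_{>j}$. We apply Theorem 3.1 to $h$ with
$$u=\sum_{j<i\le k}\mu_iK_i(x_0,\cdot).$$
If $u=0$, the claim is trivial. Otherwise we use Bonami's lemma: a polynomial of degree at most $k$ on the uniform cube satisfies $\mathbb Eu^4\le9^k(\mathbb Eu^2)^2$ (O'Donnell, 2014, Chapter 9). So we may take $\kappa=9^k$.

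With sums over $j<i\le k$ and $\lambda_i>0$, we have $u(x_0)=\sum D_i\mu_i$ and
$$\|t\|^2+\frac{n\,\mathbb Eu^2}v=\sum D_i\mu_i^2\Big(\frac1{\lambda_i}+\frac nv\Big)=\frac1v\sum D_i\mu_i .$$
The ratio in Theorem 3.1 therefore equals
$$v\sum D_i\mu_i=\sum_{j<i\le k}\frac{a_iv}{v+n\lambda_i}\ge R_j(n)-\sum_{i>k}a_i .\qquad∎$$

### C.2 Proof of Theorem 4.1(b)

Let $u$ be as in (3). Since $(v+n\lambda_k)^2\ge4vn\lambda_k$,
$$\mathbb Eu^2=\sum_{k>j}D_k\mu_k^2\le\frac1{4vn}.$$
Consider first $G^\circ=g(x_0)+\sum_iu(x_i)(y_i-g(x_i))$. Splitting its error into bias and variance given $(w,x_0)$ gives
$$\mathrm{risk}(G^\circ)\le\sum_{k>j}\big[a_k(1-n\mu_k)^2+nvD_k\mu_k^2\big]=R_j(n).$$
If $j=-1$, then $G_j=G^\circ$ and we are done.

Otherwise, let $\chi(x)\in\{\pm1\}^m$ list the characters of degree at most $j$, and write $g=\langle\theta,\chi\rangle$. Put
$$e_l=\chi(x_l)y_l-\theta,\qquad \bar e=\frac1n\sum_le_l,\qquad b_i=u(x_i)\chi(x_i).$$
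Both $e_l$ and $b_i$ are centered given $(w,x_0)$, and
$$G_j-G^\circ=\langle\bar e,\chi(x_0)\rangle-\frac1n\sum_{l\ne i}\langle e_l,b_i\rangle-\frac1n\sum_i\langle e_i,b_i\rangle .$$
We bound the three second moments, using $\mathbb E[y_i^2\mid x_i]\le2$.

- The first is $\mathbb E\|\bar e\|^2\le2m/n$.
- In the second, only terms with the same unordered pair of indices are correlated. It is therefore at most $2\,\mathbb E\langle e_1,b_2\rangle^2\le4\,\mathbb E\|b_2\|^2\le m/(vn)$.
- The third is the average of the terms $u(x_i)(my_i-g(x_i))$. Its conditional mean is $m\,\mathbb E_x[u(x)f(x)]$, with second moment $m^2\sum_{k>j}a_k\mu_k^2\le m^2/n^2$. Its expected conditional variance is at most $2m^2\,\mathbb Eu^2/n\le m^2/(2vn^2)$.

As $m\le n$ and $v\ge\sigma^2$, we obtain $\|G_j-G^\circ\|_2\le C_\sigma\sqrt{m/n}$. ∎

### C.3 Proof of Corollary 4.2

For fixed $k$, Theorem 4.1(a) applies with $\delta\to0$. Letting $k\to\infty$ afterwards gives the lower bound $R_j(n)-o(1)$. The same bound holds for budget $2B$.

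The rule $G_j$ is linear in the labels, with coefficients bounded by a polynomial in $nd$. Clip the labels at $\pm nd$, and round the summands to multiples of $(nd)^{-c}$ for a large constant $c$. This changes $G_j$ by $o(1)$ in $L^2$. The resulting rule $\tilde G$ uses $O((m+1)\log d)\le B$ bits. By Theorem 4.1(b), its risk is at most $R_j(n)+o(1)$.

Finally, $(G+\tilde G)/2$ is a $2B$-bit learner. The parallelogram law gives
$$\mathbb E(G-\tilde G)^2=2\,\mathrm{risk}(G)+2\,\mathrm{risk}(\tilde G)-4\,\mathrm{risk}\big((G+\tilde G)/2\big)\le o(1).\qquad∎$$

## D Proofs for Section 5

### D.1 The Function of One Transformer Layer

**Lemma D.1.** Let $F_1,\dots,F_L$ be real functions bounded by $A\ge1$, and let $\rho_1,\dots,\rho_L\in[0,1]$. Start with $r_i=y_i$ and $p=0$. For $t=1,\dots,L$, perform
$$z_i=\sum_{l=1}^nF_t(\langle x_i,x_l\rangle)\,r_l\quad(0\le i\le n),\qquad r_i\leftarrow\rho_tr_i-z_i\quad(i\ge1),\qquad p\leftarrow p+z_0 .$$
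For any $Y\ge1$ and $\varepsilon'\in(0,1)$, an $L$-layer transformer computes the final $p$ within $\varepsilon'$ whenever all $|y_i|\le Y$. It has width $O(d)$, $d+1$ heads per layer, and precision $\mathrm{poly}(d,L,\log(nAY/\varepsilon'))$.

*Proof.* Let $q$ be the flag that equals $1$ on the query token and $0$ elsewhere. A token stores
$$(x,\ \tilde x,\ 1,\ q,\ r,\ p,\ z),\qquad \tilde x=(1-q)x .$$
The query token keeps $r=0$. Multiplication of a number $\zeta$ by $1-q$ is implemented by
$$\mathrm{ReLU}(\zeta-Mq)-\mathrm{ReLU}(-\zeta-Mq),\tag{10}$$
which is exact for $|\zeta|\le M$.

An inner product $s$ of two inputs takes $d+1$ possible values. The numbers $2^s$ are at most $2^d$ and differ pairwise by at least $2^{-d}$. Lagrange interpolation therefore gives
$$F_t(s)=\sum_{h=0}^dc_h2^{hs},\qquad |c_h|\le A\,2^{O(d^2)}.$$
Head $h$ uses the logit $(h\log2)\langle x_i,\tilde x_l\rangle+q_l\log\Omega$ and the value $r_l$. Its output at token $i$ is
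$$o_{ih}=\frac{\sum_{l\ge1}2^{h\langle x_i,x_l\rangle}r_l}{\Omega+\sum_{l\ge1}2^{h\langle x_i,x_l\rangle}}.$$
The output projection writes $\Omega\sum_hc_ho_{ih}$ into the $z$ slot. This differs from $z_i$ by at most $An^22^{O(d^2)}\max_l|r_l|/\Omega$. The token-wise network then updates $p$, updates $r$ using (10), and clears the $z$ slot.

One step of the recursion enlarges values and errors by a factor of at most $2+nA$. It therefore suffices to take $\log M$ and $\log\Omega$ of the stated polynomial size. All weights, intermediate values and layer-wise Lipschitz constants are then at most $2^{\mathrm{poly}}$ on the relevant range. Polynomially many bits make the rounding error negligible. ∎

### D.2 Proof of Theorem 5.1

Apply Lemma D.1 with $\rho_1=\rho_2=1$ and
$$F_1=\frac1n\sum_{k\le j}K_k,\qquad F_2=\sum_{k>j}\mu_kK_k .$$
Both are functions of the inner product, bounded by $2^d/\sigma^2$. The recursion returns $G_j$.

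Let the embedding clip the labels at $\pm Y$. The rule $G_j$ is linear in the labels, with coefficients at most $n2^{O(d)}/\sigma^4$. By Gaussian tails, some $Y=\mathrm{poly}(d,\log(n/(\sigma\varepsilon)))$ makes the clipping error at most $\sqrt\varepsilon/2$ in $L^2$. Take $\varepsilon'=\sqrt\varepsilon/2$. ∎

### D.3 Proof of Theorem 5.2

Here $\phi=D^{-1/2}(\chi_S)_{|S|=k}$. Thus $\|\phi\|=1$ and $\mathbb E\,\phi\phi^\top=I/D$.

**(a)** This is Theorem 4.1 with $j=-1$, using $1\le v_{-1}\le2$.

**(b)** Let $\Sigma_n$ be the posterior covariance of $w$ after $n$ examples. The Bayes risk is $R^*_n=\mathbb E\,\mathrm{tr}\,\Sigma_n/D$. For a new feature vector $\phi$, put $q=\phi^\top\Sigma_n\phi$, so that $\mathbb Eq=R^*_n$. The Gaussian update and Cauchy–Schwarz give
$$\mathrm{tr}\,\Sigma_n-\mathrm{tr}\,\Sigma_{n+1}=\frac{\phi^\top\Sigma_n^2\phi}{\sigma^2+q}\ge\frac{q^2}{\sigma^2+q}.$$
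The right side is convex in $q$. By Jensen's inequality,
$$R^*_n-R^*_{n+1}\ge\frac{(R_n^*)^2}{D(\sigma^2+R^*_n)}.$$
The function $\Psi(z)=\log(1/z)+\sigma^2(1/z-1)$ is convex, with $\Psi'(z)=-(z+\sigma^2)/z^2$. Hence $\Psi(R^*_{n+1})\ge\Psi(R^*_n)+1/D$. Since $\Psi(R_0^*)=\Psi(1)=0$, the claim follows.

**(c)** Let $\Phi$ have rows $\phi(x_i)^\top$, so that $\mathbb E\,\Phi^\top\Phi=\alpha I$. For a sum of independent positive semidefinite $D\times D$ matrices of norm at most $1$ with mean $\alpha I$, the matrix Chernoff bounds (Tropp, 2012) state that
$$\Pr(\lambda_{\max}\ge z)\le D2^{-z}\quad(z\ge6\alpha),\qquad \Pr(\lambda_{\min}\le\alpha/2)\le De^{-\alpha/8}.$$
Put $\lambda_+=6\alpha+C\tau$ and $Y^2=C\tau$. Put $\lambda_-=\alpha/2$ if $\alpha\ge C\tau$, and $\lambda_-=0$ otherwise. Let $\mathcal E$ be the event that the spectrum of $\Phi^\top\Phi$ lies in $[\lambda_-,\lambda_+]$ and that all $|y_i|\le Y$. For large $C$, we have $\Pr(\mathcal E^c)\le e^{-C\tau/10}$.

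Let $\eta=1/(\lambda_++\sigma^2)$. Apply Lemma D.1 with $F_t=\eta K$ and $\rho_t=1-\eta\sigma^2$. Write $r^{(t)}$ for the residual vector after $t$ steps, and put $w_t=\eta\,\Phi^\top\sum_{s<t}r^{(s)}$. The exact recursion returns $\langle\phi(x_0),w_L\rangle$, and
$$w_{t+1}=w_t+\eta\big(\Phi^\top y-(\Phi^\top\Phi+\sigma^2I)w_t\big),\qquad w_0=0.\tag{11}$$
This is gradient descent toward the posterior mean $w^*$. On $\mathcal E$,
$$\|w_L-w^*\|\le e^{-L/\gamma}\|w^*\|,\qquad \gamma=\frac{\lambda_++\sigma^2}{\lambda_-+\sigma^2}.$$
Here $\gamma=O(1)$ if $\alpha\ge C\tau$, and $\gamma=O(\tau/\sigma^2)$ otherwise.

Let $G$ be the transformer's output clipped to $[-Y,Y]$, and let $G^*=\langle\phi(x_0),w^*\rangle$. The excess risk of $G$ is $\|G-G^*\|_2^2$. The query is independent of $(\Phi,y)$, and $\mathbb E\|w^*\|^2\le D$. Clipping is 1-Lipschitz. Therefore
$$\|G-G^*\|_2\le\varepsilon'+e^{-L/\gamma}+2Y\sqrt{\Pr(\mathcal E^c)}+\big\|(|G^*|-Y)_+\big\|_2 .$$
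By Jensen's inequality, the last term is at most $\|(|f(x_0)|-Y)_+\|_2$, and $f(x_0)\sim N(0,1)$. Take $C$ large, $\varepsilon'=\sqrt\varepsilon/4$ and $L=O(\gamma\tau)$. Then each of the four terms is at most $\sqrt\varepsilon/4$.

Running (11) directly, with the same clipping, gives the gradient-based learner. Each step enlarges values and rounding errors by a factor of at most $\mathrm{poly}(n,D)$, so $\mathrm{poly}(L,\tau)$ bits suffice. ∎

### D.4 Proof of Corollary 5.3

**(i)** Put $R=(1+\sigma^2)/(1+\sigma^2+\alpha)$. Since $\log(1/R)<1/R-1$,
$$\Psi(R)<(1+\sigma^2)(1/R-1)=\alpha .$$
The function $\Psi$ is strictly decreasing, so $R^*\le\Psi^{-1}(\alpha)<R$. This gap depends only on $\alpha$ and $\sigma$. Now apply Theorem 5.2(a), and apply Theorem 5.2(c) with $\varepsilon=1/D$.

**(ii)** We have $1000^k\le D\le2^d$. For $B\le2^k$,
$$\delta\le9\cdot0.9^{-k}\,(0.162)^{k/8}\le9\cdot0.89^k\to0 .$$
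So for every number of examples, the risk is at least $(1-o(1))/(1+\alpha)$. This gives both lower bounds.

For $\alpha=C'd$, Theorem 5.2(b) gives $R^*\le\max(e^{-\alpha/2},\,2\sigma^2/\alpha)\le\sigma^2$. Take $\varepsilon=\sigma^2$. Then $\tau\le2d$ for large $d$, so $\alpha\ge C\tau$ once $C'\ge2C$. Theorem 5.2(c) yields a compact transformer with $O(d)$ layers and risk at most $2\sigma^2$. ∎
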